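# Lifted Inference without Node Labels: Completeness Results for C² on Phylogenetic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model counting in two-variable logic with counting quantifiers (C²) takes polynomial time in the domain size, even when one relation must be acyclic. Malhotra, Bizzaro and Serafini proved this and applied it to binary phylogenetic networks with arbitrary C² constraints. Their networks carry a label on every node, whereas phylogenetics usually labels only the leaves. We determine the cost of dropping the labels of the internal nodes, or of all nodes. The sentence is fixed and may use unary predicates as colors. The input gives, in unary, the number of nodes of each 1-type.

For networks with indegree and outdegree at most $d$, we construct a sentence whose count is complete, under polynomial-time Turing reductions, for the $\#\mathrm P_1$ functions whose machines use space $O(\log^{1+\pi(d)}n)$. Here $\pi(d)$ is the number of primes up to $d$. No C² sentence is harder. In particular, the binary case can always be solved in time $n^{O(\log n)}$, but not always in polynomial time unless nondeterministic quadratic time is contained in E. Without a degree bound, we construct a sentence whose count is $\#\mathrm P_1$-complete. The lower bounds use colors and do not cover the plain number of networks.

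**Keywords:** Lifted Inference, Unlabeled Enumeration, Directed Acyclic Graphs, Phylogenetic Networks, Counting Complexity

## 1. Introduction

First Order Model Counting (FOMC) asks for the number $\mathrm{fomc}(\Phi,n)$ of models of a fixed sentence $\Phi$ on the domain $\{1,\dots,n\}$. Its weighted version underlies inference in statistical relational learning. It is also a tool for enumeration: once a logic admits counting in time polynomial in $n$, every class definable in that logic can be counted efficiently.

Malhotra, Bizzaro and Serafini [1] showed that C² with cardinality constraints keeps this property when one relation is required to be a directed acyclic graph (DAG), a connected graph or a forest. As an application, they count binary phylogenetic networks under any C² constraint [1, Theorem 4 and Example 7]. These are counts of *node-labeled* networks. The internal nodes of a phylogenetic network stand for unnamed ancestors, so the usual objects are *leaf-labeled* networks, taken up to isomorphism. The two counts are not related by a simple factorial, because a network can have automorphisms that fix every leaf [8].

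One might expect the result of [1] to extend to leaf-labeled binary networks, since their symmetries are very restricted: every orbit length of an automorphism is a power of two. In this work, we show that such an extension is *equivalent* to a collapse of complexity classes, and we identify the class for every degree bound. Write $\#\mathrm P_1[\log^j]$ for the unary counting problems whose nondeterministic machines run in polynomial time and space $O(\log^j n)$. Table 1 summarizes the results.

| Network | All nodes labeled | Only leaves labeled, or no labels |
|---|---|---|
| binary | polynomial [1] | $\#\mathrm P_1[\log^2]$-complete |
| degrees at most $d$ | polynomial [1] | $\#\mathrm P_1[\log^{1+\pi(d)}]$-complete |
| unbounded degrees | polynomial [1] | $\#\mathrm P_1$-complete |

*Table 1: Complexity for the hardest fixed C² sentence. The input is the 1-type cardinality vector in unary, and reductions are polynomial-time Turing reductions.*

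Thus the bounds $d=3$ and $d=4$ give the same complexity, and the exponent increases exactly when $d$ reaches a prime. A polynomial algorithm for our binary sentence would count the $t$-element models of *every* first-order sentence about graphs, with any number of variables, in time $2^{O(t)}$. Unless $\mathrm{NP}\subseteq\mathrm E$, our sentences admit no polynomial algorithm for any sufficiently large $d$.

The lower bounds rest on one observation. If two orbits of an automorphism are joined by an invariant perfect matching, they have the same length. Hence, in the sum given by Burnside's lemma, orbit lengths act as memory addresses that the sentence never has to name. With degrees at most $d$ there are $\Theta(\log^{\pi(d)}n)$ addresses, and each can hold $\Theta(\log n)$ bits. Acyclicity ensures that memory is written before it is read.

Section 2 discusses related work and Section 3 gives the background. Section 4 develops the observation above, and Sections 5 and 6 treat bounded and unbounded degrees. Section 7 shows that the binary lower bound needs acyclicity: over the same kind of vocabulary, replacing it by connectivity makes the count polynomial.

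## 2. Related Work

Counting is polynomial for C² [3] and $\#\mathrm P_1$-hard with three variables [2]. For two variables, hardness is known with two linear orders or two acyclic relations [4], and with a function symbol [5]. These results concern labeled models, for which a single acyclic relation is tractable. Kuželka [5] also reduces unlabeled to labeled counting by marking an automorphism. For binary relations, this reduction leaves C².

Exact formulas for leaf-labeled binary networks have been derived for small numbers of reticulations [8, 9], and Batle [10] studies these counts through automorphism weights. Robinson [11] counted unlabeled DAGs by combining Burnside's lemma with inclusion-exclusion. The closest algorithmic result is [6], which counts connected unlabeled graphs of bounded degree with a given joint-degree matrix in quasi-polynomial time. Our upper bound is of the same kind and uses known ingredients: Robinson's approach, the restricted symmetries of bounded-degree graphs (cf. [12]), and the tables of truncated counts of [7].

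Our main contribution is the matching lower bound. We know of no earlier completeness result for a quasi-polynomial problem of this type. Its proof borrows an idea from Petri net lower bounds [13], where one equation between totals certifies that many loops all ran to completion.

## 3. Background

### 3.1. Basic Notation

We write $[n]=\{1,\dots,n\}$. A positive integer is *$d$-smooth* if its prime factors are at most $d$. There are $O(\log^{\pi(d)}n)$ such integers in $[n]$.

Sentences of C² use unary and binary predicates. As in [1], the *1-type* of an element records the atoms that involve only that element, and the *2-table* of a pair records the atoms that involve both elements. The *1-type cardinality vector* $\mathbf k$ lists the number of elements of each 1-type, so $n=|\mathbf k|$ is the domain size. Throughout, the sentence is fixed and $\mathbf k$ is given in unary. We write $\omega_R$ for the digraph of $R$ in an interpretation $\omega$.

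### 3.2. Networks and Automorphisms

**Definition 1.** Let $2\le d\le\infty$. We write $\omega\models Net_d(R)$ if $\omega_R$ is a DAG with exactly one source, this source has outdegree between $2$ and $d$, and every other node is one of the following:

- a *leaf*, with indegree $1$ and outdegree $0$;
- a *tree node*, with indegree $1$ and outdegree between $2$ and $d$;
- a *reticulation*, with indegree between $2$ and $d$ and outdegree $1$.

For $d=2$ these are the binary networks of [1].

**Definition 2.** The *unlabeled count* $\mathrm{ufomc}(\Psi,\mathbf k)$ is the number of isomorphism classes of models of $\Psi$ with vector $\mathbf k$. The *leaf-labeled count* $\mathrm{lfomc}(\Psi,\mathbf k)$ is the number of isomorphism classes of such models equipped with a bijection from their $\ell$ leaves to $[\ell]$.

Burnside's lemma gives

$$\mathrm{ufomc}(\Psi,\mathbf k)=\frac1{n!}\,\bigl|\{(\omega,\sigma):\ \omega\models\Psi\text{ on }[n]\text{ with vector }\mathbf k,\ \sigma\in\mathrm{Aut}(\omega)\}\bigr|.\tag{1}$$

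For lfomc, we keep only the $\sigma$ that fix every leaf and give each pair the weight $\ell!$.

An *orbit* always means a cycle of $\sigma$. If $a_1+\dots+a_N=n$, the number of ways to choose a permutation of $[n]$ and an ordering of its orbits, with successive lengths $a_1,\dots,a_N$, is

$$n!/(a_1\cdots a_N).\tag{2}$$

**Lemma 1.** *Let $\sigma$ be an automorphism of a DAG.*

*(a) The orbits can be ordered so that every edge leads to a strictly later orbit.*

*(b) If there is one source and all outdegrees are at most $d$, every orbit length is $d$-smooth.*

*Proof.* The length of a longest path ending at a node is constant on orbits and increases along edges. This gives (a). For (b), the source is fixed. If $x$ has orbit length $a$, then $\sigma^a$ permutes the at most $d$ children of $x$. The orbit length of each child therefore divides $aj$ for some $j\le d$. Every node is reachable from the source, so the claim follows by induction. ∎

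### 3.3. Unary Counting Classes

The class $\#\mathrm P_1$ [14] consists of the functions $f(m)$ that count the accepting paths of a polynomial-time nondeterministic Turing machine on input $1^m$. For $\#\mathrm P_1[\log^j]$ we also require work space $O(\log^j m)$. Such a function can be computed in time $2^{O(\log^j m)}$ by counting paths in the configuration graph. Tuples of unary inputs are encoded by a polynomial pairing function.

A problem is *hard* for a class if every function in the class can be computed in polynomial time with an oracle for the problem. It is *complete* if it can also be solved in polynomial time with an oracle from the class.

Each of these classes contains a hard function, by the usual universal machine (cf. [2]). On input $\langle i,m,t\rangle$, it simulates the $i$-th machine on $1^m$, path for path. It rejects when the simulation exceeds $t$ steps or, for $\#\mathrm P_1[\log^j]$, more than $\log^j t$ bits of space. For a fixed machine of the class, taking $t$ to be a large enough polynomial in $m$ cuts off no path.

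## 4. Main Approach: Computing with Orbit Lengths

Fix a finite $d\ge2$. We introduce a simple kind of program and show that unlabeled counts of networks determine a weighted count of its runs.

**Definition 3.** A *token program* is a finite digraph of states. Each state carries one instruction among $\mathsf{put}(\kappa)$, $\mathsf{take}(\kappa)$, $\mathsf{up}(p)$, $\mathsf{down}(p)$ and $\mathsf{halt}$. Here $\kappa$ ranges over a finite set of *kinds*, and $p\le d$ is prime. We require:

- **P1.** The start state is a $\mathsf{put}$ with no incoming arc. There is one halt state, and it has no outgoing arc.
- **P2.** No arc leads from $\mathsf{put}(\kappa)$ to $\mathsf{take}(\kappa)$ with the same $\kappa$, or from an $\mathsf{up}$ to a $\mathsf{down}$.

The program has a *pointer*, a positive integer that is initially $1$. The instruction $\mathsf{up}(p)$ multiplies it by $p$. The instruction $\mathsf{down}(p)$ divides it by $p$, and is possible only when $p$ divides it. The instruction $\mathsf{put}(\kappa)$ creates a token of kind $\kappa$ at the current pointer value, and $\mathsf{take}(\kappa)$ removes a token of kind $\kappa$ lying there.

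**Definition 4.** A *run* is an execution $s_0,\dots,s_T$ from start to halt that ends with pointer $1$ and no tokens. Tokens are distinguishable, so a run specifies which token each $\mathsf{take}$ removes. The *address* $a_t$ of step $t$ is the smaller of the pointer values before and after that step. The *census* $\mathbf h$ and the *weight* $W$ of the run are

$$h_s=\sum_{t:\,s_t=s}a_t,\qquad W=\prod_{t:\,s_t\text{ is }\mathsf{up}(p)}\frac{d!}{p}\ \prod_{t:\,s_t\text{ is a }\mathsf{take}}a_t .$$

Step $t$ will correspond to an orbit of $a_t$ nodes. Equation (1), however, sums over all automorphisms, and most of them describe no run. We cancel these with signed weights.

We need a sign for each *orbit*, but $\mathbf k$ only lets us weight each *node*. A weight $-1$ on every node has no effect on an orbit of even length. The following lemma avoids this difficulty by using smoothness. Fix a prime $q>d$ and a primitive $q$-th root of unity $\zeta$.

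**Lemma 2.** *There are disjoint finite sets $D_1,\dots,D_d$ of modes, each mode $\mu$ having an integer charge $\chi(\mu)$, such that for every $d$-smooth $a$ and every $c\in[d]$,*

$$\sum_{j=1}^d\ \sum_{\mu\in D_j}\zeta^{a\chi(\mu)}\,j^{c}=\begin{cases}d!&\text{if }c=1,\\0&\text{otherwise.}\end{cases}\tag{3}$$

*Proof.* Let $\beta_j=(-1)^{j-1}\binom dj\,d!/j$, which is an integer. For odd $j$, let $D_j$ consist of $\beta_j$ modes of charge $0$. For even $j$, let it consist of $|\beta_j|$ modes of each charge $1,\dots,q-1$. Since $q\nmid a$, we have $\sum_{i=1}^{q-1}\zeta^{ai}=-1$. The left side of (3) is therefore

$$\sum_{j=1}^d\beta_jj^c=d!\sum_{j=1}^d(-1)^{j-1}\binom dj j^{c-1}.$$

The $d$-th finite difference of $x^{c-1}$ vanishes. Hence the last sum equals the value of $x^{c-1}$ at $x=0$, which is $1$ for $c=1$ and $0$ otherwise. ∎

**Example 1.** For $d=2$ and $q=3$, the set $D_1$ has four modes of charge $0$, and $D_2$ has two modes, of charges $1$ and $2$. The left side of (3) is $4-2^c$.

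**Lemma 3 (Computing with Orbit Lengths).** *For every token program there is a C² sentence $\Phi$, over $R$ and unary predicates, with the following properties. Every model of $\Phi\land Net_d(R)$ has one leaf and assigns a state to each node. Moreover, for a fixed integer linear form $\chi(\mathbf k)$ and every $\mathbf h$,*

$$\sum_{\text{runs with census }\mathbf h}W\;=\;\sum_{\mathbf k}\zeta^{\chi(\mathbf k)}\,\mathrm{ufomc}(\Phi\land Net_d(R),\mathbf k),\tag{4}$$

*where $\mathbf k$ ranges over the vectors with $|\mathbf k|=|\mathbf h|$ that have $h_s$ nodes in each state $s$.*

*Proof.* **The sentence.** Consider digraphs in which each node carries exactly one state. An edge from a $\mathsf{put}(\kappa)$ node to a $\mathsf{take}(\kappa)$ node is a *token edge*. All other edges are *control edges*. A *skeleton* is an acyclic such digraph in which:

1. There is exactly one start node and exactly one halt node.
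2. Every control edge follows an arc of the program.
3. A node has $0$ control children if it is the halt node, $p$ if it is an $\mathsf{up}(p)$ node, and $1$ otherwise.
4. A node has $0$ control parents if it is the start node, $p$ if it is a $\mathsf{down}(p)$ node, and $1$ otherwise.
5. Every $\mathsf{put}$ node has exactly one token child, and every $\mathsf{take}$ node has exactly one token parent.

Every skeleton satisfies $Net_d(R)$, and its only leaf is the halt node.

A *decoration* gives each $\mathsf{up}$ node a mode. If that mode lies in $D_j$, the decoration also gives each child of the node a *tag* in $[j]$. There are no other modes or tags. By P2, a child of an $\mathsf{up}$ node has only one control parent, so its range of tags is well defined. Let $\Phi$ express conditions 1–5 and the rules for decorations. These are C² conditions, and the models of $\Phi\land Net_d(R)$ are the decorated skeletons. Let $\chi(\mathbf k)$ be the total charge of the modes of all nodes.

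**Cancellation.** Put $n=|\mathbf h|$. By (1), the right side of (4) equals

$$\frac1{n!}\sum_{(\omega,\sigma)}\ \sum_{\sigma\text{-invariant decorations of }\omega}\zeta^{\text{total charge}},$$

where $\omega$ ranges over the skeletons on $[n]$ with state counts $\mathbf h$, and $\sigma\in\mathrm{Aut}(\omega)$.

Let $O$ be an orbit of $\mathsf{up}$ nodes, of length $a$, whose children form $c$ orbits. Each of these orbits contains a child of any given node of $O$, so $c\in[d]$. An invariant decoration chooses one mode for $O$ and one tag for each of the $c$ orbits. These choices are independent for different $O$. Hence the inner sum is a product, in which $O$ contributes the left side of (3).

Call $(\omega,\sigma)$ *thin* if $c=1$ for every such $O$. By Lemmas 1(b) and 2, a thin pair contributes $(d!)^u$, where $u$ is its number of $\mathsf{up}$ orbits. All other pairs contribute $0$.

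**Thin pairs describe runs.** In a thin pair, the control children of any non-halt orbit form a single orbit. Let $O_0$ consist of the start node, and let $O_{t+1}$ be the set of control children of $O_t$. By Lemma 1(a) these orbits are distinct, so the sequence ends at the halt node $O_T$. By acyclicity and condition 4, every node is reachable from the start node along control edges. Thus $O_0,\dots,O_T$ are all the orbits, and their states form a walk $s_0,\dots,s_T$ in the program.

Put $a_t=|O_t|$, so $a_0=a_T=1$. Conditions 3 and 4, together with P2, give

$$a_{t+1}=\begin{cases}p\,a_t&\text{if }s_t\text{ is }\mathsf{up}(p),\\ a_t/p&\text{if }s_{t+1}\text{ is }\mathsf{down}(p),\\ a_t&\text{otherwise.}\end{cases}$$

These are exactly the addresses of the walk.

The token edges form a bijection from $\mathsf{put}$ nodes to $\mathsf{take}$ nodes that commutes with $\sigma$. They therefore match each $\mathsf{put}(\kappa)$ orbit with a $\mathsf{take}(\kappa)$ orbit of the same length. By Lemma 1(a), the $\mathsf{take}$ orbit comes later. So the pair determines a run with census $\mathbf h$.

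**Counting the pairs of one run.** Fix a run with census $\mathbf h$. By (2), there are $n!/\prod_ta_t$ choices of $\sigma$ and $O_0,\dots,O_T$. The control edges between $O_t$ and $O_{t+1}$ form a map from the longer orbit onto the shorter one that commutes with $\sigma$. Such a map is determined by the image of one node, giving $\min(a_t,a_{t+1})$ choices. Likewise, the token edges entering a $\mathsf{take}$ orbit $O_t$ can be chosen in $a_t$ ways.

All edges so chosen lead forward, and by P2 no control edge is mistaken for a token edge. Hence distinct choices give distinct thin pairs, and these are all the pairs of the run. Since $a_0=1$, their total contribution is

$$(d!)^u\prod_{t<T}\frac{\min(a_t,a_{t+1})}{a_{t+1}}\prod_{t:\,s_t\text{ is a }\mathsf{take}}a_t.$$

The fraction is $1/p$ when $s_t$ is $\mathsf{up}(p)$ and $1$ otherwise. The contribution is therefore $W$. ∎

## 5. Networks of Bounded Degree

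Two obstacles remain. Token programs cannot test for the absence of a token, and their runs have different weights. We handle the first with a linear equation on the census. We handle the second by simulating a machine whose accepting computations all have the same shape. Throughout this section, $r=\pi(d)$.

### 5.1. Register Machines

A *register machine with bound $B$* has a finite control, registers $x_1,\dots,x_g\in\{0,\dots,B\}$ and a pointer. It also has one *cell* for each pointer value, which is either empty or holds a number in $\{0,\dots,B\}$. On input $m$ it starts with $x_1=m$, all other registers $0$, pointer $1$ and all cells empty.

Each transition has a *guard*, which is a Boolean combination of tests $x_i=0$ and $x_i=B$, and one of the following actions:

- an *update*, which adds a fixed vector in $\{-1,0,1\}^g$ to the registers (its guard keeps them in range);
- a *move*, $\mathsf{up}(p)$ or $\mathsf{down}(p)$;
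- a *store*, which copies $x_1$ into the current cell;
- a *fetch*, which copies the current cell into $x_1$ and empties the cell.

The accepting state has no outgoing transition. The *trace* of a computation is its sequence of actions, with all updates regarded as equal.

**Lemma 4.** *For every $f\in\#\mathrm P_1[\log^{1+r}]$ there are a register machine and an integer $e\ge2$ such that, for all $m\ge2$ and $B=m^e$:*

- **M1.** *There are exactly $f(m)$ accepting computations.*
- **M2.** *No computation stores into a full cell, fetches from an empty cell or attempts an impossible move. Accepting computations end with pointer $1$ and all cells empty.*
- **M3.** *All accepting computations have the same trace $\theta(m)$, which is computable in time polynomial in $m$. Their pointer values are $m^{O(1)}$.*
- **M4.** *Every transition other than an update leads to a non-accepting state in which only updates are available.*

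*Proof.* Let $L=\lceil\log_2m\rceil$. Take a Turing machine $M$ for $f$ with one work tape, at most $m^c$ steps and at most $cL^{1+r}$ work tape positions. Cut the tape into $L^r$ blocks of $cL$ symbols, each encoded by a number of size $m^{O(1)}$. Keep the blocks in the cells

$$p_1^{e_1}\cdots p_r^{e_r},\qquad 0\le e_1,\dots,e_r<L,$$

where $p_1,\dots,p_r$ are the primes up to $d$. These numbers are distinct and at most $(d!)^L=m^{O(1)}$.

A *tour* visits all blocks in a fixed order. Each visit moves the pointer from $1$ to the cell and back along a fixed route. The first tour stores blank blocks. Each of the next $m^c$ tours fetches and stores every block. When it holds the block that was under the head at the start of the tour, it performs one step of $M$, unless $M$ has halted. A last tour fetches every block. The machine then accepts if $M$ has accepted.

The registers hold $m$, the state and head positions of $M$, the loop indices and the current block. This is $O(\log m)$ bits. Between consecutive moves, stores and fetches, we therefore need a calculation in space $O(\log m)$, which is deterministic except for the choice of a transition of $M$. By the standard encoding of each half of a tape as a number [15], it can be done with increments, decrements and zero tests, in time $m^{O(1)}$ and with values $m^{O(1)}$. Choose $e$ so that $B$ exceeds these bounds.

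Finally, add a clock register that is incremented along with every update. When a calculation ends, increment the clock until it equals $B$, and then decrement it to $0$. Exactly $2B$ updates now precede each move, store and fetch, and also acceptance. Properties M1–M4 follow. ∎

### 5.2. The Lower Bound

We translate the machine of Lemma 4 into a token program with three sorts of tokens.

- *Register tokens* have kinds $(b,v)$, with a *bank* $b\in\{0,1\}$ and a vector $v\in\{0,1\}^g$. There will be $B$ of them, and $x_i$ is the number with $v_i=1$.
- *Cell tokens* have kinds $\gamma_0$ and $\gamma_1$. A cell holding $x$ is represented by $B$ cell tokens at its address, $x$ of them of kind $\gamma_1$.
- The *anchor* has kind $\alpha$.

The program begins with a *prologue*. This consists of $\mathsf{put}(\alpha)$, a loop on a state $\iota_1$ with instruction $\mathsf{put}(0,(1,0,\dots,0))$, a loop on a state $\iota_0$ with instruction $\mathsf{put}(0,(0,\dots,0))$, and $\mathsf{take}(\alpha)$.

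A transition is simulated by a *sweep* from bank $b$ to bank $\bar b=1-b$. A sweep consists of $\mathsf{put}(\alpha)$, one or more *rounds*, and $\mathsf{take}(\alpha)$. If the action is a move, the sweep then ends by performing that move. Each round opens with $\mathsf{take}(b,v)$ for some $v$ and continues as in Table 2.

| Action | Rest of the round |
|---|---|
| update | $\mathsf{put}(\bar b,v')$ |
| $\mathsf{up}(p)$ | $\mathsf{up}(p),\ \mathsf{put}(\bar b,v),\ \mathsf{down}(p)$ |
| $\mathsf{down}(p)$ | $\mathsf{down}(p),\ \mathsf{put}(\bar b,v),\ \mathsf{up}(p)$ |
| store | $\mathsf{put}(\gamma_{v_1}),\ \mathsf{put}(\bar b,v)$ |
| fetch | $\mathsf{take}(\gamma_\varepsilon),\ \mathsf{put}(\bar b,(\varepsilon,v_2,\dots,v_g))$ for some $\varepsilon\in\{0,1\}$ |

*Table 2: Rounds for each action.*

In an update, $v'$ is obtained from $v$ as follows. For each register $i$ to be incremented (resp. decremented), bit $i$ is flipped if this is the first token of the sweep with $v_i=0$ (resp. $v_i=1$).

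The states remember the transition, the bank, the progress of the current round, and the set $V$ of vectors taken so far in the sweep. This is finite information. The rounds may stop only if $V$ satisfies the guard. Here $x_i=0$ is read as "no $v\in V$ has $v_i=1$", and $x_i=B$ as "no $v\in V$ has $v_i=0$".

Sweeps follow the finite control of the machine and alternate banks, starting with bank $0$. On acceptance, an *epilogue* repeatedly takes register tokens of the current bank and then halts. Conditions P1 and P2 hold by inspection.

For a census $\mathbf h$, let $Z$ be the sum of $h_s$ over the states that open an update sweep. Let $S$ be the sum of $h_s$ over the states that open a round of an update sweep. Call a run *full* if

$$h_{\iota_1}=m,\qquad h_{\iota_0}=B-m,\qquad S=BZ.\tag{5}$$

**Lemma 5.** *All full runs have the same size $|\mathbf h|=n(m)=m^{O(1)}$, and their total weight is $C(m)f(m)$. Here $n(m)$ and $C(m)$ are positive integers computable in time polynomial in $m$.*

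*Proof.* The first two equations in (5) say that the prologue creates $B$ register tokens, which represent the initial registers. Rounds preserve the number of register tokens, and a sweep never adds to the bank from which it takes. So every sweep has at most $B$ rounds. An update sweep stays at a single address $a\ge1$, and

$$S-BZ=\sum_{\text{update sweeps}}a\cdot(\text{number of rounds}-B).$$

No term is positive. Hence $S=BZ$ holds exactly when every update sweep has $B$ rounds.

We claim that before each sweep of a full run, all $B$ register tokens lie in the current bank at the pointer, and the tokens represent the configuration reached by the preceding transitions. This holds after the prologue. Suppose it holds before a given sweep.

If the sweep is an update, it has $B$ rounds. Otherwise, by M4, it is followed by an update sweep, which finds $B$ tokens in bank $\bar b$. So it has $B$ rounds in this case too. Thus the sweep sees every register token, and its guard is evaluated correctly. By M2, a store finds no cell tokens at the pointer and a fetch finds exactly $B$. Table 2 now shows that the sweep performs its action, which proves the claim.

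Every full run therefore determines an accepting computation. Conversely, fix an accepting computation. To obtain a full run, we choose the order in which each sweep and the epilogue take the $B$ register tokens, and the order in which each fetch takes the $B$ cell tokens. Every choice is possible, and everything else is forced. This gives $(B!)^{|\theta(m)|+\lambda+1}$ runs, where $\lambda$ is the number of fetches in $\theta(m)$.

Apart from the token kinds, the instructions and addresses of these runs depend only on $B$ and $\theta(m)$. By M3, all full runs thus have the same weight $W$ and the same polynomial size, both computable in polynomial time. Take $C(m)=W\cdot(B!)^{|\theta(m)|+\lambda+1}$ and apply M1. ∎

**Proposition 1.** *For every finite $d\ge2$ there is a C² sentence $\Phi_d$, over $R$ and unary predicates, such that the unlabeled and leaf-labeled counts of $\Phi_d\land Net_d(R)$ are $\#\mathrm P_1[\log^{1+\pi(d)}]$-hard.*

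*Proof.* Apply the construction to a hard function $f$ of the class, and let $\Phi_d$ be the sentence given by Lemma 3. Sum (4) over all $\mathbf h$ that satisfy (5) and $|\mathbf h|=n(m)$. This takes polynomially many queries of polynomial size, and arithmetic in the fixed ring $\mathbb Z[\zeta]$. By Lemma 5, dividing the result by $C(m)$ gives $f(m)$. The two counts coincide, since every model has one leaf. ∎

### 5.3. The Matching Upper Bound

**Proposition 2.** *For every finite $d\ge2$ and every C² sentence $\Phi$, possibly with further binary predicates, both counts of $\Phi\land Net_d(R)$ can be computed in polynomial time with an oracle in $\#\mathrm P_1[\log^{1+\pi(d)}]$.*

*Proof.* Absorb all conditions of Definition 1 except acyclicity into $\Phi$, and name each quantified subformula by a new unary predicate. We obtain a sentence

$$\forall x.\varphi(x)\ \land\ \bigwedge_j\forall x.\bigl(P_j(x)\leftrightarrow\exists^{\ge m_j}y.\psi_j(x,y)\bigr),\tag{6}$$

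where $\varphi$ and the $\psi_j$ are quantifier-free. Each model has a unique expansion, with the same automorphisms, and $\mathbf k$ has polynomially many refinements. So we may assume that $\Phi$ is (6), and that the 1-type of a node tells whether it is a leaf.

Let $\sigma$ be an automorphism of $\omega$ with $N$ orbits. A *layering* is an ordered partition of the orbits into $s$ nonempty layers such that every $R$-edge leads to a strictly later layer. Give it the sign $(-1)^{N-s}$.

If $\omega_R$ has a cycle, there is no layering. Otherwise the digraph induced on the orbits is acyclic, by Lemma 1(a), and the signs sum to $1$. Indeed, the first layer is any nonempty set $X$ of sources of that digraph, we have $\sum_X(-1)^{|X|-1}=1$, and induction applies to the remaining orbits.

Ordering the orbits within each layer and using (1) and (2), we get

$$\mathrm{ufomc}(\Phi\land Net_d(R),\mathbf k)=\sum_{N_1,\dots,N_s}\ \sum_{a_1+\dots+a_N=n}\frac{(-1)^{N-s}\,F}{N_1!\cdots N_s!\;a_1\cdots a_N}.\tag{7}$$

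Here $N=N_1+\dots+N_s$. To define $F$, fix a permutation with ordered orbits of lengths $a_1,\dots,a_N$. Then $F$ counts the invariant models of $\Phi$ with vector $\mathbf k$ in which the consecutive groups of $N_1,\dots,N_s$ orbits form a layering. By Lemma 1(b), only $d$-smooth lengths contribute.

We evaluate (7) with a nondeterministic machine that guesses the orbits in order. The *profile* of a node consists of its 1-type and, for each $j$, its number of $\psi_j$-witnesses among the nodes guessed so far, truncated at $m_j$. Profiles are constant on orbits. The machine keeps a table with the number of orbits of each length and profile, separating the current layer from the earlier ones. It adds an orbit as follows.

1. Guess a $d$-smooth length $a$, keeping the total length at most $n$. Guess a 1-type, which determines the values $\psi_j(x,x)$. Guess whether a new layer begins.
2. Suppose the orbit is the $i$-th of its layer. Flip a sign bit if $i>1$, and branch into $(n!)^{2a}/(ai)$ paths. This number is a product of polynomially many integers in $[n]$, so the branching takes logarithmic space.
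3. For each $1\le\delta\le a/2$, guess the common 2-table of the pairs $(x,\sigma^\delta x)$ in the new orbit. It must contain no $R$-edge, and it must be symmetric if $\delta=a/2$. Update the new profile.
4. Go through the old orbits one at a time, using the table. An old orbit of length $b$ forms $G=\gcd(a,b)$ orbits of pairs with the new one. Guess a 2-table for each of them, subject to the layering. Each gives a new node $b/G$ partners and an old node $a/G$ partners. Update both profiles, and enter the old orbit in a second table.
5. Enter the new orbit in the second table, which then replaces the first.

When the total length is $n$, the machine accepts if the vector is $\mathbf k$ and all profiles satisfy (6). Let $f_+$ and $f_-$ count the accepting paths of each sign. Orbits in the same table entry are interchangeable, so $f_+-f_-$ equals $(n!)^{2n}$ times (7).

The machine runs in polynomial time. Its tables have $O(\log^rn)$ entries of $O(\log n)$ bits each. For lfomc, we allow only length $1$ for orbits of leaves and multiply the result by $\ell!$. ∎

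Propositions 1 and 2 give our main theorem.

**Theorem 1.** *Let $d\ge2$ be finite and let $j=1+\pi(d)$. The unlabeled and leaf-labeled counts of $\Phi_d\land Net_d(R)$, as functions of $\mathbf k$, are $\#\mathrm P_1[\log^j]$-complete. For every C² sentence $\Phi$, both counts of $\Phi\land Net_d(R)$ can be computed in time $2^{O(\log^jn)}$. Either count is polynomial for every $\Phi$ if and only if $\#\mathrm P_1[\log^j]\subseteq\mathrm{FP}$.*

The next corollary shows what any improvement of the exponent would entail.

**Corollary 1.** *Let $j=1+\pi(d)$ and $c\ge1$. Suppose that either count of $\Phi_d\land Net_d(R)$ can be computed in time $2^{O(\log^cn)}$. Then:*

*(a) $\mathrm{NTIME}(t^j)\subseteq\mathrm{DTIME}(2^{O(t^c)})$, where $t$ is the input length.*

*(b) For every relational first-order sentence $\Psi$ with predicates of arity at most $j$, $\mathrm{fomc}(\Psi,t)$ can be computed in time $2^{O(t^c)}$.*

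*Proof.* By Proposition 1, every $f\in\#\mathrm P_1[\log^j]$ can be computed in time $2^{O(t^c)}$, where $t=\lfloor\log_2m\rfloor$. For (a), let $f(m)$ count the accepting paths of the given machine on the binary expansion of $m$ without its leading digit. For (b), let $f(m)=\mathrm{fomc}(\Psi,t)$. A machine for this function guesses an interpretation of $O(t^j)$ bits and checks $\Psi$. ∎

**Example 2.** Take $d=2$ and $c=1$. A polynomial algorithm for leaf-labeled binary networks under C² constraints would place $\mathrm{NTIME}(t^2)$ in $\mathrm E=\mathrm{DTIME}(2^{O(t)})$. It would also count the partial orders and the triangle-free graphs on $t$ points in time $2^{O(t)}$, whereas exhaustive search takes time $2^{\Theta(t^2)}$.

**Example 3.** Suppose that some language lies in NP but not in E. It lies in $\mathrm{NTIME}(t^j)$ for some $j$. Then neither count of $\Phi_d\land Net_d(R)$ is polynomial once $1+\pi(d)\ge j$.

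## 6. Networks of Unbounded Degree

Without a degree bound, every integer is available as an address. Lemma 2 no longer applies, and a program can no longer choose which address it visits. We deal with these two points in turn.

Replace $\mathsf{up}$ by $\mathsf{jump}$, which changes the pointer from $1$ to an arbitrary *target* $a\ge2$. Replace $\mathsf{down}$ by $\mathsf{return}$, which resets the pointer to $1$. States are now *outer* or *inner*, and the start, halt, jump and return states are outer. An arc goes from an outer to an inner state exactly when it leaves a jump. It goes from an inner to an outer state exactly when it enters a return. In the weight of a run, a jump with target $a$ contributes the factor $1/a$.

**Lemma 6.** *For every such program there is a C² sentence $\Phi$, over $R$ and unary predicates, with the following property. The total weight of the runs with census $\mathbf h$ can be computed in time polynomial in $|\mathbf h|$, given an oracle for either count of $\Phi\land Net_\infty(R)$.*

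*Proof.* Define skeletons as in Lemma 3, except that a jump node has at least two control children and a return node has at least two control parents. Edges from jump nodes to return nodes form a third sort, the *bypass edges*. We require them to match the jump nodes perfectly with the return nodes. By acyclicity, the control and bypass edges between outer nodes form a single path from start to halt. Hence every automorphism fixes every outer node.

For $K\ge1$, enlarge a skeleton as follows. Put a directed path of $K$ *hubs* above the start node, and give each hub a leaf as a child. Subdivide each control edge that leaves a jump node, and give the new node one hub as a second parent. The result satisfies $Net_\infty(R)$. Mark the three sorts of new nodes by unary predicates, and let each subdividing node record the state of its jump parent. Under acyclicity, the enlarged skeletons are then defined by a C² sentence $\Phi$, which prescribes the numbers of parents and children of each sort.

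The hub path has no nontrivial automorphism. So an enlarged skeleton amounts to a skeleton together with a map from the control children of its jump nodes to $[K]$. By Burnside's lemma, the number of isomorphism classes with given $\mathbf h$ and $K$ is

$$Q(K)=\frac1{n!}\sum_{(\omega,\sigma)}K^{c(\omega,\sigma)}.$$

Here $n=|\mathbf h|$, the sum is over skeletons with state counts $\mathbf h$ and their automorphisms, and $c(\omega,\sigma)$ is the number of orbits of control children of jump nodes. All $K+1$ leaves are fixed by every automorphism, so the leaf-labeled count is $(K+1)!\,Q(K)$. Either oracle gives $Q(1),\dots,Q(n+1)$, and interpolation gives the coefficients of $Q$.

Let $J$ be the number of jump nodes. They are fixed and have no control children in common. Hence $c(\omega,\sigma)\ge J$, with equality exactly when the control children of each jump node form one orbit.

Such pairs determine runs and are counted as in Lemma 3, without the factor $(d!)^u$. The fraction $\min(a_t,a_{t+1})/a_{t+1}$ is now $1/a$ at a jump with target $a$. The bypass edges add no choice: jumps and returns alternate and edges lead forward, so each jump is matched with the next return. The coefficient of $K^J$ is therefore the required weight. ∎

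**Theorem 2.** *There is a C² sentence $\Phi_\infty$, over $R$ and unary predicates, such that the unlabeled and leaf-labeled counts of $\Phi_\infty\land Net_\infty(R)$, as functions of $\mathbf k$, are $\#\mathrm P_1$-complete.*

*Proof.* The upper bound follows from (1). For hardness, take a hard $f\in\#\mathrm P_1$ whose machine uses at most $N=m^c$ steps and tape positions.

**The simulation.** We modify the machine of Lemma 4. A block is now a single tape position, encoded together with its index. A visit begins with a jump and ends with a return. After the first tour, a visit rejects unless it fetches the block with the expected index. The clock is used as before.

Translate this machine as in Section 5.2, with $\mathsf{jump}$ and $\mathsf{return}$ in place of $\mathsf{up}$ and $\mathsf{down}$. A fetch from an empty cell cannot occur in a run. In a full run, all jumps of one sweep have the same target. In a sweep for $\mathsf{jump}$, this holds because the next sweep must find all register tokens at the pointer. In a sweep for $\mathsf{return}$, it holds because the register tokens and the anchor can be taken only where they lie.

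**Distinct cells.** The first tour might store two blocks at the same address. To exclude this, introduce a new kind $\nu$. After each store of the first tour, insert a *claim*, which is a choice between the sequences

$$(+)\quad\mathsf{put}(\alpha),\ \mathsf{put}(\nu),\ \mathsf{take}(\alpha)\qquad\text{and}\qquad(-)\quad\mathsf{take}(\nu),\ \mathsf{put}(\nu),\ \mathsf{put}(\nu).$$

After each fetch of the last tour, insert $\mathsf{take}(\nu)$. The states remember the product of the chosen signs, so this sign can be read from the census of the epilogue. In addition to (5), require that the addresses of the claims sum to $2+3+\dots+(N+1)$. This is a linear condition on the census.

Consider a run in which some address is claimed twice, and take its first repeated claim. Exactly one token $\nu$ lies at that address. Each alternative can be executed in exactly one way, has three steps of which one is a $\mathsf{take}$, and leaves two tokens $\nu$ there. Exchanging the alternatives is thus a sign-reversing involution. It preserves the weight, the size $|\mathbf h|$ and all our conditions on the census. These runs cancel in the signed sum of weights.

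In the remaining runs every claim is of type $(+)$, and the $N$ claimed addresses are distinct. By the condition on their sum, they are $2,\dots,N+1$ in some order. The argument of Lemma 5 now applies, and the index checks force the target of every later visit. The remaining runs therefore correspond to $N!\,f(m)$ accepting computations.

Every address is visited with the same actions. So the number of runs per computation, their weight and their size depend neither on the order of the addresses nor on the accepting path. All three are positive and computable in polynomial time, and the size is $m^{O(1)}$. Lemma 6 gives the signed sum for this size, and one division gives $f(m)$. ∎

## 7. Connectivity in Place of Acyclicity

For labeled models, acyclicity and connectivity are both tractable [1]. We show that without labels, the binary lower bound is specific to acyclicity. Define $Conn_2(R)$ like $Net_2(R)$, but require $\omega_R$ to be loopless and weakly connected instead of acyclic.

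**Proposition 3.** *For every C² sentence $\Phi$ over $R$ and unary predicates, both counts of $\Phi\land Conn_2(R)$ can be computed in polynomial time.*

*Proof.* The argument of Lemma 1(b), applied to parents as well as children, shows that all orbit lengths are powers of two. Put $\Phi$ in the form (6).

The *neighborhood type* of a node consists of its 1-type and the multiset that gives the 1-type and 2-table of each neighbor. With the degrees bounded, there are finitely many neighborhood types. Together with $\mathbf k$, the neighborhood type determines the number of non-neighbors of each 1-type. Since $R$ is the only binary predicate, it determines whether the node satisfies (6) and the degree conditions. Call the neighborhood type *admissible* if it does. We keep this notion fixed for the given $\mathbf k$.

For $\mathbf p\le\mathbf k$ and $i\in\{0,1\}$, let $g_i(\mathbf p)$ be $1/|\mathbf p|!$ times the number of pairs $(\omega,\sigma)$ with the following properties: $\omega$ has vector $\mathbf p$, exactly $i$ sources and only admissible neighborhood types, and the order of $\sigma\in\mathrm{Aut}(\omega)$ is a power of two. Let $c(\mathbf p)$ be the part of $g_1(\mathbf p)$ that comes from connected $\omega$. The component of the source is $\sigma$-invariant. Splitting it off, as in [1], gives

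$$g_1(\mathbf p)=\sum_{\mathbf p'+\mathbf p''=\mathbf p}c(\mathbf p')\,g_0(\mathbf p'').$$

Since $g_0(\mathbf 0)=1$, this recursion determines the required count $c(\mathbf k)$.

To compute $g_i$, use the machine of Proposition 2 with neighborhood types as profiles. It guesses the orbits in order of nondecreasing length, and the orbits of one length play the role of a layer. There are no signs, and edges are allowed in both directions, within layers and within orbits.

An edge between orbits of lengths $a\le b$ gives each node of the shorter orbit $b/a$ parents or $b/a$ children, so $b\le2a$. Table entries for lengths below half the current length can therefore be checked for admissibility and discarded. Only running totals of 1-types and sources need to be kept for them. The machine uses space $O(\log n)$, so its accepting paths can be counted in polynomial time. Leaf labels are treated as in Proposition 2. ∎

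## Conclusion

We determined how far the polynomial-time counting of C²-constrained phylogenetic networks extends to leaf-labeled and unlabeled networks. With the 1-type cardinalities as input, the hardest sentence is complete for $\#\mathrm P_1[\log^{1+\pi(d)}]$ when degrees are at most $d$, and for $\#\mathrm P_1$ when they are unbounded. Since Theorem 1 is an equivalence, the complexity assumption needed to exclude a general polynomial algorithm cannot be weakened.

Our hard sentences use colors. For the plain count of binary networks we obtain only the upper bound $n^{O(\log n)}$, which leaves the following question:

> *Can the number of leaf-labeled binary networks with $\ell$ leaves and $k$ reticulations be computed in time polynomial in $\ell+k$?*

By Theorem 1, a method that achieves this cannot extend to arbitrary C² constraints unless $\#\mathrm P_1[\log^2]\subseteq\mathrm{FP}$.
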